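# ℓ₁ Minimization via Randomized Mirror Prox: A Short Proof of the Complexity Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Juditsky, Kılınç Karzan and Nemirovski on the randomized solution of parametric bilinear saddle point problems. Measuring the sampling noise by a conjugate of the proximal objective, instead of by its norm, lets Hoeffding's scalar lemma replace the theory of regular norms and vector martingales. It also removes the regularity parameter from the bound. We show by counterexamples that the original statement needs two corrections, and we prove the corrected theorem. The original guarantees for ℓ₁ minimization follow with no loss.

## 1 Introduction

This paper revisits the analysis of the randomized first order method of Juditsky, Kılınç Karzan and Nemirovski [6]. The method's main application is the problem

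$$\mathrm{Opt}=\min_u\{\|u\|_1:\|Au-b\|_p\le\delta\}\qquad[A\in\mathbf R^{m\times n},\ m,n>2,\ p\in\{2,\infty\}].\tag{1}$$

Write $\|A\|_{1,p}$ for the largest $\ell_p$ norm of a column of $A$. For (1), our analysis gives the following statement, which contains [6, Proposition 1.1].

**Proposition 1.1** *Let (1) be feasible, $2m^{1/p}\delta\le\|b\|_p$, $0<\epsilon\le\frac12\mathrm{Opt}\|A\|_{1,p}$ and $0<\chi\le\frac12$. Put $K=m^{1/p}\|A\|_{1,\infty}\mathrm{Opt}/\epsilon$. With probability at least $1-\chi$, a randomized algorithm finds $u$ with $\|u\|_1\le\mathrm{Opt}$ and $\|Au-b\|_p\le\delta+\epsilon$ within*

$$O(1)\ln(m)\ln(n)\,K^2\ln(K)\ln(K/\chi)$$

*steps. A step reads two rows and two columns of $A$ and performs $O(m+n)$ other operations. For $p=2$, a random orthogonal transformation of $[A,b]$, costing $O(mn\ln m)$ operations, gives $\sqrt m\|A\|_{1,\infty}\le2\sqrt{\ln(2mn/\chi)}\,\|A\|_{1,2}$ with probability at least $1-\chi$.*

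Behind this result stands [6, Theorem 4.1], which bounds the cost of a root finding scheme driven by Stochastic Mirror Prox (SMP) [8, 11]. The hard part is to show that averaging $k$ samples per oracle call reduces the error, with exponential tails. The proof in [6] bounds the error of a step by the squared dual norm of the noise. Averaging need not reduce a general norm, so that proof imports from [7] both the regularity theory of matrix norms and a deviation theorem for vector martingales.

Neither is needed. We bound the error of a step by a function of the noise which is smooth by construction (Lemma A.1). A short induction controls any such function of an average (Lemma A.2). The argument is the same for every norm.

The closest precedent is [5, Lemma 1], where a conjugate Bregman distance bounds mini-batch noise in expectation, for minimization problems. In SMP the second sampling point depends on the first noise. We handle this by centering the conjugate at the *noiseless* extrapolation point, so that one function controls both samples. The exponential induction is in the spirit of [13], and exponents that vary with time appear in [10]. The telescoping argument and the treatment of the advanced implementation follow [6, 11]. The count of stages is the argument of [9] (see also [1]), written with step lengths in place of slopes.

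Two corrections to [6, Theorem 4.1] are necessary, both in its basic implementation. A term is missing from the bound, and decreasing stepsizes can fail with the entropy setup. The latter phenomenon is known in online learning [12], and we use the remedy of [3]. Section 4 states the corrections precisely. All our references to [6] concern the preprint of June 5, 2011.

Section 2 states the problems. Section 3 describes SMP and its efficiency estimates, and Section 4 presents the main theorem. The appendix contains the proofs, followed by the two counterexamples, on which no proof depends. Throughout, $O(1)$ denotes a positive absolute constant.

## 2 Problems and Goals

### 2.1 A Bilinear Saddle Point Problem

Let $Z=X\times Y$ be a product of nonempty convex compact sets, lying in a Euclidean space $E$, and let $\phi(x,y)$ be bi-affine. The operator

$$F(z)=[\nabla_x\phi;-\nabla_y\phi]=a+\mathcal Az$$

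has skew-symmetric linear part $\mathcal A$. We seek a point $z=(x,y)\in Z$ with small residual

$$\epsilon_{\rm sad}(z)=\max_{\tilde y\in Y}\phi(x,\tilde y)-\min_{\tilde x\in X}\phi(\tilde x,y).$$

For $u=(\tilde x,\tilde y)$ we have $\langle F(z),z-u\rangle=\phi(x,\tilde y)-\phi(\tilde x,y)$, which is affine in $z$. Hence every convex combination of points $\zeta_t\in Z$ satisfies

$$\epsilon_{\rm sad}\Big(\sum_tc_t\zeta_t\Big)=\max_{u\in Z}\sum_tc_t\langle F(\zeta_t),\zeta_t-u\rangle.\tag{2}$$

For each $z\in Z$ we can sample from a distribution $P_z$ on $Z$ with mean $z$. We fix $k\ge1$ and write $P_z^{(k)}$ for the law of the average of $k$ independent samples.

### 2.2 A Generalized Bilinear Saddle Point Problem

Now let $X=X'\times X''$, and let $\phi(x',y)$ and $\psi(x'',y)$ be bi-affine. Put

$$\phi^\rho=\phi+\rho\psi,\qquad \mathrm{SV}(\rho)=\min_X\max_Y\phi^\rho,\qquad\rho_*=\max\{\rho\ge0:\mathrm{SV}(\rho)\le0\}.$$

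We assume that $0<\rho_*\le\bar\rho$ for a known $\bar\rho$. The goal is an *$\epsilon$-solution*: a pair $(\rho,x)$ with $\rho\ge\rho_*$, $x\in X$ and $\max_y\phi^\rho(x,y)\le\epsilon\rho$.

Every $y\in Y$ gives a *cut*

$$\rho\mapsto\min_{x'}\phi(x',y)+\rho\min_{x''}\psi(x'',y).\tag{3}$$

For $\rho\ge0$ this affine function equals $\min_x\phi^\rho(x,y)$, so it lies below $\mathrm{SV}$. Its slope is at most $\|\psi\|_\infty=\max_Z|\psi|$.

## 3 Solving the Bilinear Saddle Point Problem

### 3.1 The Setup

Fix a norm $\|\cdot\|$ on $E$, with dual norm $\|\cdot\|_*$, and a distance-generating function $\omega$. Thus $\omega$ is continuous and strongly convex with modulus 1 on $Z$, and it has a continuous subgradient selection $\omega'$ on $Z^o=\{z\in Z:\partial\omega(z)\neq\emptyset\}$. Let $z_\omega$ minimize $\omega$ on $Z$, and set

$$V_z(u)=\omega(u)-\omega(z)-\langle\omega'(z),u-z\rangle\ge\tfrac12\|u-z\|^2.$$

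We assume that for some $\mathcal L>0$

$$V_{z_\omega}(u)\le1,\qquad\|u\|\le\sqrt2,\qquad\|\mathcal Ah\|_*\le\mathcal L\|h\|\qquad(u\in Z,\ h\in E).\tag{4}$$

Put $M=\sqrt8\,\mathcal L$, and let $M_*\in(0,M]$ be an upper bound on $\|F(z)-F(z')\|_*$ for $z,z'\in Z$.

**The favorable geometry case.** Condition (4) covers the setting of [6, Section 3.4]. There $Z$ lies in a product of unit Euclidean balls and spectahedra. A ball carries the Euclidean norm and $\omega_i=\frac12\|\cdot\|_2^2$. A spectahedron carries the trace norm and $\omega_i(u)=2\,\mathrm{Tr}(u\ln u)$. Let $\Omega_i=\max\omega_i-\min\omega_i\ge\frac12$, and let $L_{ij}=L_{ji}$ bound the norms of the blocks of $\mathcal A$. One sets

$$\mathcal L=\sum_{i,j}L_{ij}\sqrt{\Omega_i\Omega_j},\quad\sigma_i=\frac{\sum_jL_{ij}\sqrt{\Omega_j}}{\mathcal L\sqrt{\Omega_i}},\quad\|u\|^2=\sum_i\sigma_i\|u_i\|_{(i)}^2,\quad\omega=\sum_i\sigma_i\omega_i.\tag{5}$$

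The first two parts of (4) follow from $\sum_i\sigma_i\Omega_i=1$. The third is the Cauchy–Schwarz inequality with weights $L_{ij}\sqrt{\Omega_i\Omega_j}$.

### 3.2 The SMP Algorithm

Start from $z_1=z_\omega$. Step $t$, with stepsize $\gamma_t=1/\beta_t$, is

$$\begin{aligned}\eta_t&\sim P^{(k)}_{z_t},&w_t&=\operatorname*{argmin}_{u\in Z}\{\langle F(\eta_t),u\rangle+\beta_tV_{z_t}(u)\},\\ \zeta_t&\sim P^{(k)}_{w_t},&z_{t+1}&=\operatorname*{argmin}_{u\in Z}\{\langle F(\zeta_t),u\rangle+\beta_tV_{z_t}(u)+\alpha_tV_{z_\omega}(u)\}.\end{aligned}$$

The parameters are governed by two errors, both available once $\zeta_t$ is drawn:

$$r_t=\langle F(\zeta_t),\zeta_t-w_t\rangle,\qquad s_t=\max_{u\in Z}\{\langle F(\zeta_t),w_t-u\rangle-\beta_tV_{z_t}(u)\}.$$

**Basic implementation.** The parameters and the output after $N$ steps are

$$\beta_1=M,\quad\beta_{t+1}^2=\beta_t^2+2\beta_t[s_t]_+,\quad\alpha_t=\beta_{t+1}-\beta_t,\quad z^N=\frac1N\sum_{t\le N}\zeta_t.\tag{6}$$

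The stepsize rule is [6, (39)]. The *anchor term* $\alpha_tV_{z_\omega}$, absent from [6], is the dual stabilization of [3]. It vanishes whenever the stepsize does not change.

**Advanced implementation.** Here $\alpha_t=0$, and $\zeta_t$ is redrawn until $r_t\le0$. With $H_t=\sum_{\tau\le t}1/\tau$, we set, exactly as in [6],

$$\tfrac12M_*^2\gamma_t^2=2H_t-\sum_{\tau<t}\gamma_\tau(r_\tau+s_\tau),\qquad z^N=\frac{\sum_{t\le N}\gamma_t\zeta_t}{\sum_{t\le N}\gamma_t}.\tag{7}$$

### 3.3 Efficiency Estimates

**Proposition 3.1** *Assume (4), and let $N\ge1$.*

(i) *For all $\lambda,\Lambda\ge0$, with probability at least $1-e^{-\Lambda N}-e^{-\lambda}$, the basic implementation satisfies*

$$\epsilon_{\rm sad}(z^N)\le\frac{3M}N+24M\sqrt{\frac{\min[k,1+\Lambda]}{kN}}+4(\|a\|_*+\mathcal L)\sqrt{\frac{2\lambda}{kN}}.$$

(ii) *With probability 1, the advanced implementation is well defined and satisfies*

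$$\epsilon_{\rm sad}(z^N)\le\frac{M(3+2\ln N)}{2\sqrt N}.$$

**Remark 3.1** Suppose that $V_z(u)\le D$ for all $z\in Z^o$ and $u\in Z$, where $D\ge1$. Then (i) also holds without the anchor term, with its right hand side multiplied by $D$. For Euclidean setups one can take $D=4$.

## 4 Solving the Generalized Bilinear Saddle Point Problem

For each $\rho\in[\rho_*,\bar\rho]$ we use a setup for $\phi^\rho$ that satisfies (4). As in [6], we let $\mathcal M,\mathcal N,\mu,\nu\ge0$ be constants with

$$\mathcal L\le\mathcal M+\rho\mathcal N,\qquad\|a\|_*\le\mu+\rho\nu.$$

**The algorithm** starts with $\rho_1=\bar\rho$. Stage $s$ runs SMP on $\phi^{\rho_s}$. After step $t$ it knows $z^t=(x^t,y^t)$ and, by averaging the vectors $F(\zeta_\tau)$, also $F(z^t)$. From these it computes the upper bound $\max_y\phi^{\rho_s}(x^t,y)$ and the cut (3) given by $y^t$. Let $\overline v$ be the least upper bound found during the stage. Let $\underline v$ be the greatest value at $\rho_s$ of a cut found during the stage.

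- **A.** If $\overline v\le\epsilon\rho_s$, stop and return $\rho_s$ with the point that gave $\overline v$.
- **B.** Otherwise, if $\underline v\ge\frac34\overline v$, let $\ell_s$ be the maximum of all cuts from stages $1,\dots,s$. Start the next stage at $\rho_{s+1}=\max\{\rho:\ell_s(\rho)\le0\}$.

**Theorem 4.1** *Put*

$$Q=\frac{\mathcal M+\rho_*\mathcal N}{\epsilon\rho_*},\qquad Q_a=\frac{\mu+\rho_*\nu}{\epsilon\rho_*}.$$

(i) *With probability 1, the algorithm stops and returns an $\epsilon$-solution.*

(ii) *There are at most $O(1)\ln\big(2+\epsilon^{-1}\|\psi\|_\infty\sqrt{\bar\rho/\rho_*}\big)$ stages.*

(iii) *Let $N_s$ be the number of steps at stage $s$. In the basic implementation,*

$$\mathrm{Prob}\{N_s\ge N\}\le e^{-\Lambda N}+e^{-\lambda}$$

*whenever $\lambda,\Lambda\ge0$ and*

$$N\ge O(1)\,\mathrm{Ceil}\Big[Q+\frac{\min[k,1+\Lambda]}kQ^2+\frac\lambda k(Q+Q_a)^2\Big].\tag{8}$$

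*In the advanced implementation, $N_s\le O(1)[(Q+2)\ln(Q+2)]^2$.*

The proof is completed in Section A.3.

**Discussion.** Since $\sqrt{\bar\rho/\rho_*}\le\bar\rho/\rho_*$, item (ii) implies the stage bound of [6]. In (8), $\min[k,1+\Lambda]$ replaces the factor $\min[k,\varkappa+\Lambda]$ of [6], where the regularity parameter $\varkappa\ge1$ can be logarithmic in the dimension. The advanced implementation and its bound are unchanged. Apart from the misprint $e^\lambda$ for $e^{-\lambda}$, there are two corrections.

1. Formula (59) of [6] has $Q_a^2$ where (8) has $(Q+Q_a)^2$. The estimate from which it is derived, [6, (45)], does contain the missing term. Example A.1 shows that this term cannot be dropped.

2. The summation leading to [6, (64)] needs a bound on every $V_{z_t}(u)$, and the entropy provides none. In Example A.2 the unanchored basic implementation takes at least of order $\epsilon^{-8/3}$ steps, where $O(\epsilon^{-2})$ is claimed. Some change of the recursion is therefore unavoidable.

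When $V$ is bounded, Remark 3.1 gives the theorem for the original recursion, with constants depending on $D$. For the unanchored entropy recursion, our proof still gives (ii) and the correctness of any output. We make no claim about its termination.

## A Appendix: Proofs

From probability we use only Hoeffding's lemma [4] and its consequence, Azuma's inequality [2]:

- If $\mathbf E\xi=0$ and $|\xi|\le b$, then $\mathbf Ee^{\theta\xi}\le e^{\theta^2b^2/2}$ for all real $\theta$.
- A sum of $n$ real martingale differences, each at most $b$ in modulus, exceeds $b\sqrt{2n\lambda}$ with probability at most $e^{-\lambda}$.

From convexity we use the following. Let $H$ be $\beta\omega$ plus an affine function, with $\beta>0$, and let $p$ minimize $H$ on $Z$. Then $p\in Z^o$, and the optimality condition $\langle H'(p),u-p\rangle\ge0$ gives

$$H(u)-H(p)\ge\beta V_p(u)\ge\tfrac\beta2\|u-p\|^2\qquad(u\in Z).\tag{9}$$

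### A.1 Two lemmas on the noise

Call $g:E\to\mathbf R_+$ *admissible* if $g(0)=0$ and for each $\xi$ there is a vector $g'(\xi)$ such that

$$g(\xi+h)\le g(\xi)+\langle h,g'(\xi)\rangle+\|h\|_*^2\qquad(h\in E).\tag{10}$$

**Lemma A.1** *Consider one step of SMP, with the index $t$ omitted and $\beta\ge2\mathcal L$. Put $\Delta=F(\eta)-F(z)$ and $\Delta'=F(\zeta)-F(w)$. There is an admissible $g$, depending only on $z$ and $\beta$, such that*

$$\beta s\le8\,[g(\Delta)+g(\Delta')].$$

**Proof.** Let $f(u)=\langle F(z),u\rangle+\beta V_z(u)+\mathrm{const}$, with the constant chosen so that $\min_Zf=f(c)=0$. Define

$$G(\xi)=\max_{u,v\in Z}\big\{\langle\xi,v-u\rangle-\tfrac12f(u)-\tfrac12f(v)\big\},\qquad g=\tfrac\beta2G.$$

Then $G\ge0=G(0)$. Let $(u_\xi,v_\xi)$ be the maximizer. By (9), the expression in braces is at most $G(\xi)-\frac\beta4\|u-u_\xi\|^2-\frac\beta4\|v-v_\xi\|^2$. Adding $\langle h,v-u\rangle$ and maximizing, we get

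$$G(\xi+h)\le G(\xi)+\langle h,v_\xi-u_\xi\rangle+\tfrac2\beta\|h\|_*^2.$$

So $g$ is admissible.

Since $w$ minimizes $f+\langle\Delta,\cdot\rangle$, we have $f(w)\le\langle\Delta,c-w\rangle\le G(\Delta)+\frac12f(w)$. Thus $f(w)\le2G(\Delta)$. Next, for $u\in Z$,

$$\langle F(\zeta),w-u\rangle-\beta V_z(u)=\langle\Delta',w-u\rangle+f(w)-f(u)+\big[\langle\mathcal A(w-z),w-u\rangle-\beta V_z(w)\big].$$

By Young's inequality, the triangle inequality and (9), the bracket is at most

$$\frac{\mathcal L^2}{2\beta}\|w-u\|^2\le\frac\beta4\big(\|w-c\|^2+\|u-c\|^2\big)\le\frac{f(w)+f(u)}2.$$

Maximizing over $u$ gives $s\le G(\Delta')+2f(w)\le G(\Delta')+4G(\Delta)$. □

**Lemma A.2** *Let $g$ be admissible, and let $\Delta$ be the average of $k$ independent zero mean vectors of dual norm at most $M$. Then*

$$\mathbf E\exp\{kg(\Delta)/(4M^2)\}\le\sqrt e.$$

**Proof.** The right hand side of (10) is nonnegative. Minimizing it over $h$ gives $\|g'(\xi)\|^2\le4g(\xi)$. Let $h$ be random, with zero mean and $\|h\|_*\le b:=M/k$. For $\theta>0$, (10) and Hoeffding's lemma give

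$$\mathbf Ee^{\theta g(\xi+h)}\le e^{\theta b^2}e^{(\theta+2b^2\theta^2)g(\xi)}.$$

The numbers $\theta_j=1/(2b^2(k+j))$ satisfy $\theta_j+2b^2\theta_j^2\le\theta_{j-1}$ and $\theta_jb^2\le1/(2k)$. Hence the partial sums $S_0=0,S_1,\dots,S_k=\Delta$ obey

$$\mathbf Ee^{\theta_jg(S_j)}\le e^{1/(2k)}\,\mathbf Ee^{\theta_{j-1}g(S_{j-1})}.$$

Iterate, and note that $\theta_k=k/(4M^2)$. □

### A.2 Proof of Proposition 3.1

**1⁰. One step.** Apply (9) to the problem defining $z_{t+1}$. Its optimal value is at least $\langle F(\zeta_t),w_t\rangle-s_t$, by the definition of $s_t$. Therefore

$$\langle F(\zeta_t),\zeta_t-u\rangle\le r_t+s_t+\beta_tV_{z_t}(u)-(\beta_t+\alpha_t)V_{z_{t+1}}(u)+\alpha_tV_{z_\omega}(u).\tag{11}$$

Applied to the problem defining $w_t$, (9) gives $\langle F(\eta_t),w_t-u\rangle-\beta_tV_{z_t}(u)\le-\frac{\beta_t}2\|w_t-u\|^2$. Since $\|F(\zeta_t)-F(\eta_t)\|_*\le M_*$, it follows that

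$$2\beta_ts_t\le M_*^2\le M^2.\tag{12}$$

Finally, skew-symmetry gives $r_t=\langle F(w_t),\zeta_t-w_t\rangle$, which has zero mean when $\zeta_t\sim P^{(k)}_{w_t}$.

**2⁰. Basic implementation.** By (6) and (12), $\beta_{t+1}^2\le\beta_t^2+M^2\le2\beta_t^2$. Hence $[s_t]_+=\alpha_t(\beta_t+\beta_{t+1})/(2\beta_t)\le2\alpha_t$. Summing (11) and using (2) and (4), we obtain

$$N\epsilon_{\rm sad}(z^N)\le3\beta_{N+1}+\sum_{t\le N}r_t.\tag{13}$$

The function $g_t$ of Lemma A.1 is fixed before step $t$ draws any sample. So Lemma A.2 applies conditionally to $\Delta_t$, and then to $\Delta_t'$. Since $\beta_{t+1}^2-\beta_t^2\le16[g_t(\Delta_t)+g_t(\Delta'_t)]$, successive conditioning yields

$$\mathbf E\exp\Big\{\frac{k(\beta_{N+1}^2-M^2)}{64M^2}\Big\}\le e^N.$$

We also always have $\beta_{N+1}^2\le M^2+NM^2$. By Markov's inequality, outside an event of probability at most $e^{-\Lambda N}$,

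$$\beta_{N+1}\le M+8M\sqrt{N\min[k,1+\Lambda]/k}.$$

The sum in (13) consists of $kN$ martingale differences, one for each sample entering $\zeta_1,\dots,\zeta_N$. By (4), each is at most $4(\|a\|_*+\mathcal L)/k$ in modulus. Azuma's inequality completes the proof of (i).

For Remark 3.1, use (11) with $\alpha_t=0$, together with $(\beta_{t+1}-\beta_t)V_{z_{t+1}}(u)\le D(\beta_{t+1}-\beta_t)$. This gives (13) with $D+2$ in place of 3, and the rest is unchanged.

**3⁰. Advanced implementation.** A zero mean variable is nonpositive with positive probability, so the redrawing ends almost surely. By induction, (7), (12) and $r_t\le0$ give

$$\tfrac12M_*^2\gamma_t^2\ge2/t,\qquad\sum_{\tau\le t}\gamma_\tau(r_\tau+s_\tau)\le2H_t.$$

In particular $\sum_{t\le N}\gamma_t\ge2\sqrt N/M$. Multiply (11) by $\gamma_t$ and sum. By (2), $\epsilon_{\rm sad}(z^N)\sum_{t\le N}\gamma_t\le1+2H_N\le3+2\ln N$. □

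### A.3 Proof of Theorem 4.1

**1⁰. Correctness.** Suppose that $\rho_s\ge\rho_*$ and that stage $s$ ends by rule B. Then

$$h_s:=\ell_s(\rho_s)\ge\tfrac34\max[\mathrm{SV}(\rho_s),\epsilon\rho_s]>0\ge\ell_s(\rho_*).$$

As $\ell_s$ is convex, $\rho_*\le\rho_{s+1}<\rho_s$ and $\ell_s(\rho_{s+1})=0$. Thus every $\rho_s$ lies in $[\rho_*,\bar\rho]$, and rule A returns an $\epsilon$-solution.

**2⁰. Stages.** Put $d_s=\rho_s-\rho_{s+1}\le\rho_s$. If stage $s\ge2$ ends by rule B, convexity of $\ell_s$ gives

$$\tfrac43h_{s-1}\ge\mathrm{SV}(\rho_{s-1})\ge\ell_s(\rho_{s-1})\ge h_s\frac{d_s+d_{s-1}}{d_s}\ge2h_s\sqrt{\frac{d_{s-1}}{d_s}}.$$

So each stage multiplies $h_s/\sqrt{d_s}$ by at most $2/3$. The bound on the slopes of the cuts gives $h_1\le\|\psi\|_\infty d_1$. Every stage that ends by rule B therefore satisfies

$$\tfrac34\epsilon\sqrt{\rho_*}\le h_s/\sqrt{d_s}\le(2/3)^{s-1}\|\psi\|_\infty\sqrt{\bar\rho}.$$

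This proves (ii).

**3⁰. Steps.** If neither rule applies after step $t$, then $\epsilon_{\rm sad}(z^t)\ge\overline v-\underline v>\epsilon\rho_s/4$. Also, $\rho_s\ge\rho_*$ implies $\mathcal L\le Q\epsilon\rho_s$ and $\|a\|_*\le Q_a\epsilon\rho_s$. Condition on the earlier stages, and apply Proposition 3.1 to the run of stage $s$ continued indefinitely.

In the basic case, use $\lceil N/2\rceil<N$ steps and $2\Lambda$ in place of $\Lambda$. Under (8), the resulting bound is at most $\epsilon\rho_s/4$. In the advanced case, the bound after $\lceil C[(Q+2)\ln(Q+2)]^2\rceil$ steps is at most $O(1)\epsilon\rho_s(1+\ln C)/\sqrt C$. This is below $\epsilon\rho_s/4$ for a large absolute constant $C$. Item (iii) follows.

Letting $\Lambda=\lambda\to\infty$ shows that basic stages, like advanced ones, are almost surely finite. With 1⁰ and 2⁰, this proves (i). □

### A.4 Proof of Proposition 1.1

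We use the reformulations of [6]. Let $J_n=[I_n,-I_n]$, and let $X'$ and $Y$ be the standard simplices in $\mathbf R^{2n}$ and $\mathbf R^{2m}$. Put $\phi=y^TJ_m^TAJ_nx'$ and

$$\psi=\begin{cases}-y^TJ_m^Tb-\delta,\quad X''=\{0\},&\text{if }p=\infty\text{ or }\delta=0,\\-y^TJ_m^T(b+\delta x''),\quad X''=\{\|x''\|_2\le1\},&\text{otherwise.}\end{cases}$$

Then $\rho_*=1/\mathrm{Opt}$. With $\epsilon'=\epsilon m^{-1/p}$, an $\epsilon'$-solution $(\rho,x)$ gives the required point $u=J_nx'/\rho$.

The hypotheses imply $K\ge2$ and $2\delta\le\|b\|_\infty\le\|A\|_{1,\infty}\mathrm{Opt}+\delta$. Hence $\delta\le K\epsilon'$ and $\|b\|_\infty\le2K\epsilon'$. If $\|b\|_\infty\le\epsilon'$, return $u=0$. Otherwise take $\bar\rho=2\|A\|_{1,\infty}/\|b\|_\infty$, which lies in $[\rho_*,2K\rho_*]$. Since $\|\psi\|_\infty\le3K\epsilon'$, there are at most $S=O(1)\ln K$ stages.

The setup (5) gives

$$\mathcal L\le O(1)\sqrt{\ln m}\,\big(\|A\|_{1,\infty}\sqrt{\ln n}+\rho\delta\big),\qquad\|a\|_*=2\rho\|b\|_\infty\sqrt{\ln(2m)}.$$

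At accuracy $\epsilon'$ we therefore have $Q+Q_a\le O(1)K\sqrt{\ln m\ln n}$. Use the basic implementation with $k=1$, and take $\Lambda=\lambda=\ln(2S/\chi)$. A union bound over the stages gives the stated number of steps.

To sample from $P_z$, replace each simplex component by a random vertex with that mean, and keep $x''$. One value of $F$ then needs one row and one column of $A$. The remaining computations have closed forms costing $O(m+n)$.

For the preprocessing, multiply $[A,b]$ by $U\,\mathrm{Diag}\{\xi\}$. Here $\xi$ has independent uniform signs, and $U$ is the orthogonal cosine transform, with $|U_{ij}|\le\sqrt{2/m}$. This preserves (1) and $\|A\|_{1,2}$. By Azuma's inequality, each new entry of $A$ exceeds $2\|A\|_{1,2}\sqrt{\ln(2mn/\chi)/m}$ in modulus with probability at most $\chi/(mn)$. □

### A.5 Necessity of the two corrections

Both examples use the setup (5), $k=1$, $X''=\{0\}$ and $\psi\equiv1$. In both, $\mathrm{SV}(\rho)=\rho-1$ and $\bar\rho=\rho_*=1$. Rule B then never applies, so the first stage lasts until an upper bound falls to $\epsilon$.

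**Example A.1 (the missing term).** Let $Z=[-1,1]^2$, $\phi=xy-1$ and $\epsilon=\frac12$. Let $P_z$ have independent $\pm1$ coordinates. Here $a=0$, $\mathcal L=1$ and $\gamma_t\le8^{-1/2}$.

Suppose that $z_t=(x,y)$ has $|x|\le8^{-1/2}$ and $y\ge0$, as $z_1$ does. With positive probability the first coordinate of $\eta_t$ is $-1$, and then $w_t$ is interior. With positive probability we then have $\zeta_t=(1,\operatorname{sign}x)$, where $\operatorname{sign}0=1$. In that case $z_{t+1}$ satisfies the same two conditions, with or without the anchor term.

Along such a run every upper bound equals 1. So $\mathrm{Prob}\{N_1\ge N\}>0$ for all $N$. But here the quantity $N(\epsilon)$ in [6, (59)] is independent of $\lambda$ and $\Lambda$. Letting both grow would give $\mathrm{Prob}\{N_1\ge N(\epsilon)\}=0$.

**Example A.2 (the anchor term).** The minimizing variables are $p$ in the unit disc and $x,d\in[0,1]$. The maximizing variables are $(y,1-y)$ in the simplex, and $(q,h)$ in the intersection of the cone $\{\|q\|_2\le h\}$ with the unit ball of $\mathbf R^3$. For a small absolute constant $c_0>0$ and a parameter $\delta\downarrow0$, let

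$$\phi+1=\langle p,q\rangle-\tfrac h2+c_0\big[(y-\delta)(x-1+\delta^3)+\delta^3(1-d)\big].$$

Take all $L_{ij}=1$ in (5). Then $16<\mathcal L<17$ and $\|a\|_*\le O(1)$. The four Euclidean blocks have a common weight $\sigma\in[\frac13,\frac12]$.

If $(q,h)\ne0$, let $P_z$ be the unit mass at $z$. Otherwise $P_z$ changes only $p$, replacing it by a uniformly chosen endpoint $e$ of a chord of the disc with midpoint $p$. Note that $\langle e,p\rangle=\|p\|_2^2$. Run the basic implementation with $\alpha_t=0$. It starts with $y=\frac12$ and all other variables zero.

**1⁰.** We first show that $\gamma_t$ is of order $t^{-1/2}$ on every run. Suppose that $z_t$ has $(q,h)=0$ and $\|p\|_2\le\frac12$, and put $\gamma=\gamma_t/\sigma$. Projection onto the cone shows that $w_t$ has $(q,h)=\frac\gamma4(e,1)$, so $\zeta_t=w_t$. Then $z_{t+1}$ has $(q,h)=0$, and $p$ becomes $p-\frac{\gamma^2}4e$. Thus $\|p\|_2^2$ grows by at most $\gamma^4/16$.

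Taking $u=z_t$ in the definition of $s_t$ gives, for small $c_0$,

$$s_t\ge\tfrac\gamma4\big(\tfrac12-\|p\|_2^2\big)-O(1)c_0^2\gamma_t\ge\gamma_t/16.$$

Hence $\frac18\le\beta_{t+1}^2-\beta_t^2\le M^2$. The total growth of $\|p\|_2^2$ is then at most $\frac{81}{16}\sum_{j\ge0}(2048+j/8)^{-2}<\frac14$. By induction, the supposition and these bounds hold for all $t$.

**2⁰.** The remaining coordinates of $w_t$ and $z_{t+1}$ are obtained from those of $z_t$ by

$$x\leftarrow x+c_1\gamma_t(\delta-\hat y),\qquad d\leftarrow d+c_1\gamma_t\delta^3,\qquad\ln\tfrac y{1-y}\leftarrow\ln\tfrac y{1-y}+c_2\gamma_t(\hat x-1+\delta^3),$$

with $x$ and $d$ clipped to $[0,1]$. Hats refer to $z_t$ when computing $w_t$, and to $w_t$ when computing $z_{t+1}$. All $c_i$ are positive absolute constants. By 1⁰, for small $\delta$ both sequences have the following properties.

- For $t\le c_3\delta^{-2}$ we have $x\le\frac12$. By the end of this period, $\ln\frac y{1-y}\le-c_4/\delta$.
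- This logarithm grows by at most $c_2\gamma_t\delta^3$ per step. So $y\le e^{-c_4/(2\delta)}\le\delta/2$ from then until $T=c_5\delta^{-8}$.
- Meanwhile $x$ grows by at least $c_1\gamma_t\delta/2$ per step until it reaches 1. So $x=1$ for $c_6\delta^{-2}\le t\le T$.
- For $t\le c_7\delta^{-6}$ we have $d\le\frac12$.

The coordinates $\bar x,\bar d$ of the average $z^t$ therefore satisfy $\bar d\le\frac12$ for $t\le c_7\delta^{-6}$, and $\bar x\ge1-\delta^3/2$ for $2c_6\delta^{-5}\le t\le T$. For small $\delta$ these ranges cover $[1,T]$. Throughout this period the upper bound is at least

$$c_0\big[(1-\delta)[\bar x-1+\delta^3]_++\delta^3(1-\bar d)\big]\ge c_0\delta^3/4.$$

With $\epsilon=c_0\delta^3/5$, every run takes at least $c_8\epsilon^{-8/3}$ steps. With $\lambda=\Lambda=2$, both [6, (59)] and (8) would give $O(\epsilon^{-2})$ steps with positive probability.
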